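# Sublinear Tensor Recovery via Schatten-p and Jacobian Regularization: The Sharp Sampling Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many tensor recovery models add a smoothness penalty to a low-rank penalty. We determine how many samples this saves. Consider a tensor of order $D$ and side $n$, regularized by the Schatten-$p$ quasi-norm and by the $q$-th power of its gradient. Here $q=1$ is total variation and $q=2$ is the Jacobian penalty, with $q\le D-1$. With either regularizer alone, the solution collapses to a constant when $o(n)$ entries are observed. The same happens with both when $p\ge 2/D$. For $p<2/D$, we prove that the sample complexity of the joint model is of exact order $n^\beta$, where
$$\beta=1-\frac{q\,(2-pD)}{D\,(2-p)}<1 .$$
Accurate recovery is therefore possible when almost every slice is unobserved. For $n^\beta\le m\le n^{1-\varepsilon}$ noiseless samples, the worst-case mean squared error of the best-tuned model is $\Theta(n^\beta/m)$, with no logarithmic gap. The threshold is the same for the CP and unfolding quasi-norms and persists under noise. It also holds beyond the grid, with $n$ replaced by the Lipschitz constant. The main tool is a pointwise bound on a tensor by a rank-one tensor.

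## I. Introduction

Images, videos and volumetric fields tend to be both nearly low-rank and locally smooth. Recovery models commonly encode these two priors by adding two regularizers. A recent example is CP-Pruner, by Cheng et al. [1], which trains a neural CP decomposition under a variational Schatten-$p$ quasi-norm and a Jacobian penalty.

Low-rankness alone is costly at high resolution. It does not relate neighboring slices, so the number of samples must grow at least linearly in the side length $n$. Smoothness penalties are costly for another reason. A function can fit the data with thin spikes of negligible gradient energy unless the number of samples is of order $n^{D-q}$.

The experiments in [1] favor using both terms, taking $p$ small, and preferring the Jacobian penalty to total variation (TV). The excess risk bound in [1] does not explain these choices. It counts parameters, involves neither regularizer, and is uninformative with fewer than $n$ samples. For convex regularizers, known theory even suggests that a sum is no better than its best term [5].

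We show that the two regularizers reinforce each other when $p<2/D$. The contributions are as follows.

- We bound any tensor pointwise by a rank-one tensor whose size interpolates between the Schatten-$p$ quasi-norm and the Frobenius norm (Theorem 1).
- We prove that $m\gg n^\beta$ random samples suffice, on and beyond the grid. The bound does not depend on the CP width or the network size, and assumes no incoherent singular vectors (Theorem 2).
- We prove that $o(n^\beta)$ samples fail for all regularization weights and all sample locations. Recovery from $o(n)$ samples requires both regularizers and $p<2/D$ (Theorem 3).
- We prove that the error rate $n^\beta/m$ is sharp (Theorem 4).

**Table I.** Samples required. The two middle columns are lower bounds, and the last column is the exact order.

| Setting | Schatten-$p$ only | Smoothness only | Both, $p<2/D$ |
|---|---|---|---|
| $D=2$, TV | $n$ | $n$ | $n^{1/(2-p)}$ |
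| $D=3$, TV | $n$ | $n^2$ | $n^{4/(6-3p)}$ |
| $D=3$, Jacobian | $n$ | $n$ | $n^{(2+3p)/(6-3p)}$ |
| $D=4$, Jacobian | $n$ | $n^2$ | $n^{(1+p)/(2-p)}$ |

## II. Related Work

### A. Schatten-p Quasi-Norm in Tensor Completion

Fan et al. [2] derived the variational form of the CP Schatten-$p$ quasi-norm, together with generalization bounds that favor small $p$. Cheng et al. [1] showed that it dominates the Schatten-$p$ quasi-norm of every unfolding. Ghadermarzy, Plan and Yılmaz [3] obtained approximate completion from $O(n)$ entries at fixed rank, using max-type norms. None of these guarantees exploits a smoothness penalty.

### B. Smoothness and Joint Regularization

Calder, Slepčev and Thorpe [6] found the label rate at which Laplacian learning on geometric graphs stops forming spikes. On a grid, their scaling corresponds to $m\asymp n^{D-2}$. Karakasis and Sidiropoulos [7] showed that low-rank tensor product splines can interpolate with very small Dirichlet energy.

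Oymak et al. [5] proved, for broad classes of measurements, that combining convex regularizers does not improve on the order achieved by the best one. They also showed that nonconvex formulations avoid this barrier for sparse low-rank matrices under Gaussian measurements. Wang et al. [4] pointed out that sums of low-rank and smoothness penalties lacked exact recovery guarantees, and proved such guarantees for a single fused regularizer instead. We study approximate recovery by the sum itself. To our knowledge, its sharp sampling exponent was not known for any $p<2/D$.

### C. Tensor Functions

Tensor functions [10] extend low-rank models beyond the grid. Restricting the factors to prescribed subspaces lowers the effective side length [8], [9]. Here no subspace is prescribed, and the saving comes from the penalties.

Our proofs use several standard devices: leverage scores, the truncated higher-order SVD [11], chaining, and a light/heavy splitting in the spirit of Kahn and Szemerédi [12]. The lower bounds extend the spike construction of [6].

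## III. The Proposed Analysis

### A. Preliminaries

Fix $D\ge2$, $0<p\le1$ and $1\le q\le\min(2,D-1)$. Our $q$ is unrelated to the $q=pD$ of [1].

Let $Q=[0,1)^D$, and let $\|\cdot\|$ be the $L^2$ norm. A *resolution* is a power of two, and $n\ge4$ is a resolution. We identify $\nu\times\cdots\times\nu$ tensors with the space $\mathcal G_\nu$ of functions that are constant on cells of side $1/\nu$. On this space, $\|X\|=\nu^{-D/2}\|X\|_F$. Cell averaging is the orthogonal projection $E_\nu$ onto $\mathcal G_\nu$.

**Definition 1.** Let $X_{(d)}$ be the mode-$d$ unfolding of $X$, viewed as an operator between $L^2$ spaces. Set
$$S_{ML}(X)=\frac1D\sum_{d,i}\sigma_i(X_{(d)})^p,\qquad
S_{CP}(X)=\inf\ \frac1D\sum_{r,d}\|u_r^{(d)}\|^{pD}.$$
The infimum is over finite decompositions $X=\sum_r u_r^{(1)}\circ\cdots\circ u_r^{(D)}$.

Balancing the factors shows that $S_{CP}(X)$ is the infimum of $\sum_r\|U_r\|^p$ over decompositions into rank-one terms $U_r$. The map $A\mapsto\sum_i\sigma_i(A)^p$ is subadditive on compact operators [13]. Hence $S_{ML}$ is subadditive and $S_{ML}\le S_{CP}$, as in [1, Theorem 1]. Modewise orthogonal projections, including $E_\nu$, do not increase $S_{ML}$.

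Throughout, $S$ is any functional with $S_{ML}\le S\le S_{CP}$.

**Definition 2.** The model $\mathcal M_n$ is either of the following.

- *On the grid:* all $X\in\mathcal G_n$ with $|X|\le1$. Here $\partial_dX(x)=n\,(X(x+e_d/n)-X(x))$, taken to be zero in the last layer.
- *Beyond the grid:* all Lipschitz $X$ with $|X|\le1$ and $|\partial_dX|\le n$ for every $d$.

In both cases, define
$$J(X)=\sum_d\int_Q|\partial_dX|^q,\qquad \mathcal F_n(B)=\{X\in\mathcal M_n:\ S(X)\le B,\ J(X)\le B\}.$$

Bounded entries are also assumed in the risk bound of [1]. For $q=2$, $J$ is the integrated squared Jacobian norm, which the Hutchinson term in [1] estimates.

We use the exponents
$$a=\frac{pD}{2},\qquad w=\frac{p}{2-p},\qquad \theta=\frac{D-1}{D-a},\qquad b=q(1-\theta),\qquad \beta=1-b .$$
They satisfy
$$w=\frac a{D-a},\qquad (D-1)(1+w)=D\theta,\qquad 1-(D-1)w=D(1-\theta). \tag{1}$$
The condition $p<2/D$ is equivalent to $\theta<1$. It implies $0<b<q/D\le1-1/D$.

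### B. The Recovery Model

We observe $y_i=T(\omega_i)+\xi_i$ for $i\le m$. Unless stated otherwise, the locations $\Omega=(\omega_i)$ are independent and uniform on $Q$. Given $\Omega$, the noise variables are independent and centered, with $|\xi_i|\le1$.

Write $\hat{\mathbb E}$ for the sample average, and put $\|X\|_\Omega^2=\hat{\mathbb E}X^2$ and $\mathcal L(X)=\hat{\mathbb E}(y-X)^2$. We study
$$\min_{X\in\mathcal F_n(B)}\ \mathcal L(X)+\lambda_1S(X)+\lambda_2J(X). \tag{2}$$
The weights are nonnegative and not both zero, and $1\le B\le\infty$. Taking $B=\infty$ removes the constraints on $S$ and $J$.

### C. A Rank-One Envelope from the Schatten-p Quasi-Norm

A *density* at resolution $\nu$ is a nonnegative function on $[0,1)$ that has integral one and is constant on the $\nu$ grid intervals.

**Theorem 1.** Let $p<2/D$. For every $Z\in\mathcal G_\nu$ there are densities $h_1,\dots,h_D$ at resolution $\nu$ such that
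$$|Z(x)|^{2/D}\le C\,S_{ML}(Z)^{\theta}\,\|Z\|^{2(1-\theta)}\prod_{d=1}^Dh_d(x_d)^{1/D}\qquad\text{for all }x\in Q.$$
The constant $C$ depends only on $D$ and $p$.

All proofs are in the supplementary material. Theorem 1 is where the two priors interact. Smoothness gives the detail of $X$ at resolution $\nu$ a squared norm of order at most $\nu^{-q}$, so its envelope carries the factor $\nu^{-b}$. Averaging a product of densities over the sample costs only about $\nu/m$ when $\nu\ge m$. The product is $\nu^\beta/m$.

### D. Excess Risk Bound

Fix $\varepsilon\in(0,1)$, let $N=\max(m,n)$, and define
$$\eta=\begin{cases}n^\beta/m,& m\le n^{1-\varepsilon},\\ N^\beta(\log N)^{C_0}/m,&\text{otherwise,}\end{cases}$$
where $C_0$ is a sufficiently large constant depending on $D,p,q$.

**Theorem 2.** Let $p<2/D$ and $B<\infty$. There is $C=C(D,p,q,B,\varepsilon)$ such that, in either model, each statement below holds with probability at least $1-C/m$.

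(a) For all $X,T\in\mathcal F_n(B)$ simultaneously,
$$\|X-T\|^2\le C\|X-T\|_\Omega^2+C\eta .$$

(b) For a fixed $T\in\mathcal F_n(B)$ and all $X\in\mathcal F_n(B)$,
$$\|X-T\|^2\le C\,\big(\mathcal L(X)-\mathcal L(T)\big)_++C\sqrt\eta .$$
On the grid, if also $D\ge3$ and $p\le 2/(2q+1)$, then $\sqrt\eta$ can be replaced by $\eta$.

Suppose $T\in\mathcal F_n(B)$ and $\lambda_1,\lambda_2\le\eta$. Every minimizer $\hat X$ of (2) satisfies $\mathcal L(\hat X)-\mathcal L(T)\le2B\eta$. Its error therefore tends to zero whenever $m/n^\beta\to\infty$.

Without noise, its squared error is $O(\eta)$. In that case the constraints on $S$ and $J$ can be dropped if $\lambda_1=\lambda_2$, because $S(\hat X)+J(\hat X)\le2B$ holds automatically.

### E. Matching Lower Bounds

**Theorem 3.** Let $T$ be a fixed finite sum of products of univariate Lipschitz functions, with $|T|\le1$. On the grid, use $E_nT$ as the target. Observe it without noise at any $m$ locations, and choose the weights in any way. As $n\to\infty$, suppose one of the following holds:

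1. $p<2/D$ and $m=o(n^\beta)$.
2. $p\ge2/D$ and $m=o(n)$.
3. $\lambda_2=0$, $B=\infty$ and $m=o(n)$.
4. $\lambda_1=0$, $B=\infty$ and $m=o(n^{D-q})$.

Then the minimizers of (2) satisfy $\min_{c\in\mathbb R}\|\hat X-c\|\to0$. In particular, no nonconstant such $T$ is recovered.

**Theorem 4.** Let $p<2/D$. There are $c,B_0>0$, depending only on $D,p,q$, for which the following holds in either model. For all large $n$ and all $n^\beta\le m\le n$, there is $T\in\mathcal F_n(B_0)$ such that, with probability at least $0.9$ over noiseless random samples,
$$\|\hat X-T\|^2\ge c\,n^\beta/m$$
for every minimizer of (2), every choice of weights and every $B\ge1$.

Thus, for fixed $B\ge\max(1,B_0)$, the worst-case squared error of the best-tuned model on $\mathcal F_n(B)$ is
$$\Theta(n^\beta/m)\qquad\text{for }n^\beta\le m\le n^{1-\varepsilon}.$$
The same holds up to logarithms for $n^{1-\varepsilon}<m\le n$. These conclusions cover noiseless data for every $p<2/D$. They cover the worst case over the noise model under the last conditions of Theorem 2(b).

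## IV. Discussions

### A. Influence of the Schatten Exponent

The exponent $\beta$ increases from $1-q/D$ to $1$ as $p$ increases from $0$ to $2/D$. Neither the nuclear norm ($p=1$) nor squared factor norms ($p=2/D$) permits sublinear sampling. For $D=3$, the Jacobian penalty, and the value $p=0.1$ recommended in [1], the threshold is about $n^{0.40}$.

### B. Influence of the Predefined Rank

Theorem 2 holds uniformly over $X$, and the variational regularizer of any factorization is at least $S_{ML}$. It therefore certifies any trained network in $\mathcal M_n$ with small excess loss and bounded regularizers. The CP width $R$, the architecture and the optimizer are irrelevant to this certificate.

Moderate values of $R$ already allow the failure. The interpolants behind Theorem 3(1) and Theorem 4 have only $O(n^{qw})$ components. For $p=0.1$ and $q=2$, this is $O(n^{2/19})$.

### C. Influence of the Smoothness Regularizer

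The saving $1-\beta$ is proportional to $q$. The Jacobian penalty thus saves exactly twice the exponent that TV saves. At $D=3$ and $p=0.1$, TV needs about $n^{0.70}$ samples, even for a fixed smooth nonconstant rank-one target.

Under noise, the gain can also exceed what smoothness alone allows. Take $D=3$, $q=2$ and $m\asymp n$ on the grid. For $p<1/3$, Theorem 2(b) gives squared error $m^{-b}$ up to logarithms, with $b=(4-6p)/(6-3p)>2/5$. The classical minimax rate for functions of three variables with one derivative is $m^{-2/5}$ [15].

### D. Scope

The lower bounds concern the estimators (2) and are not information-theoretic. A method that lowers the resolution in advance faces a smaller $n$. We analyze the exact energy $J$, rather than its Gaussian finite-difference estimate at a fixed step size. We make no claim that an efficient algorithm solves (2).

## V. Conclusion

Schatten-$p$ and gradient regularization together recover smooth low-rank tensors from $o(n)$ samples exactly when $p<2/D$. In that range, the sample complexity is of order $n^\beta$, which is polynomially smaller than for either regularizer alone.

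## Supplementary Material

The notation $\lesssim$ hides constants depending on $D,p,q$, and in Sections B–D also on $B$ and $\varepsilon$. The notation $\lessapprox$ also hides a power of $\log N$ that does not depend on $C_0$.

The Poincaré inequality on each cell, in its continuous or lattice form, gives $\int|X-E_\nu X|^q\lesssim\nu^{-q}J(X)$. Since $|X|\le1$ and $q\le2$, every $X\in\mathcal M_n$ satisfies
$$\|X-E_\nu X\|^2\lesssim\nu^{-q}J(X)\qquad\text{at every resolution }\nu. \tag{3}$$

### A. Proof of Theorem 1

**Lemma 1.** Let $Z\in\mathcal G_\nu$ with $S_{ML}(Z)\le s$, and let $s,\mu>0$. There is a modewise orthogonal projection $Z^{[\mu]}\in\mathcal G_\nu$ of $Z$ whose multilinear ranks are at most $Ds^{1+w}\mu^{-w}$, with $\|Z-Z^{[\mu]}\|^2\le D\mu$.

*Proof.* Choose $\tau$ with $s\tau^{2-p}=\mu$. In each mode, project onto the singular vectors whose singular values exceed $\tau$. There are at most $Ds\tau^{-p}=Ds^{1+w}\mu^{-w}$ of them. The squared error is at most the sum, over all modes, of the discarded squared singular values. This sum is at most $Ds\tau^{2-p}$. ∎

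**Lemma 2.** If $Z\in\mathcal G_\nu$ has multilinear ranks at most $k$, there are densities $h_d$ with
$$Z(x)^2\le k^{D-1}\|Z\|^2\prod_dh_d(x_d).$$

*Proof.* Assume $Z\ne0$. For $d\ge2$, let $\varphi_{d,1},\dots,\varphi_{d,k_d}$ be an orthonormal basis of the span of the mode-$d$ fibers. Put $h_d=k_d^{-1}\sum_l\varphi_{d,l}^2$.

Expand the slice $Z(x_1,\cdot)$ in the product basis. The Cauchy–Schwarz inequality gives
$$Z(x)^2\le\|Z(x_1,\cdot)\|^2\prod_{d\ge2}k_dh_d(x_d).$$
Take $h_1(x_1)=\|Z(x_1,\cdot)\|^2/\|Z\|^2$. ∎

To prove the theorem, let $Z\neq0$, $s=S_{ML}(Z)$ and $\mu_j=2^{-j}\|Z\|^2$. Set $Z_0=0$ and $Z_j=Z^{[\mu_j]}$ for $j\ge1$. Then $Z=\sum_{j\ge1}(Z_j-Z_{j-1})$.

The $j$-th difference has ranks $\lesssim s^{1+w}\mu_j^{-w}$ and squared norm $\lesssim\mu_j$. By Lemma 2 and (1), there are densities $h_{j,d}$ with
$$|Z_j-Z_{j-1}|^{2/D}\le u_j\prod_dh_{j,d}^{1/D},\qquad u_j=Cs^\theta\mu_j^{1-\theta}.$$
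Since $\theta<1$, the sum $u=\sum_ju_j$ satisfies $u\lesssim s^\theta\|Z\|^{2(1-\theta)}$. Subadditivity of $|\cdot|^{2/D}$ and Hölder's inequality now give
$$|Z|^{2/D}\le\sum_j\prod_d(u_jh_{j,d})^{1/D}\le u\prod_d\Big(\sum_j\frac{u_j}{u}h_{j,d}\Big)^{1/D}.$$
Each expression in parentheses is a density. ∎

### B. Properties of the Sample

Theorem 2 is trivial if $m<N^\beta$ or if $m$ is bounded. We therefore assume that $m\ge N^\beta$ and that $m$ is large. By the choice of $\eta$, each quantity below that is $\lessapprox m^{-b}$ is also $\lesssim\eta$.

Let $\nu_1$ be the largest resolution with $\nu_1^D\le m/(C_1\log N)$, where $C_1$ is a large constant. Let $\nu_2$ be the largest resolution not exceeding $m$.

At resolution $\nu$, a *slab* restricts one coordinate to one grid interval. A *box* is a product of $D$ arbitrary unions of grid intervals.

**Lemma 3.** With probability at least $1-C/m$, all of the following hold.

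(i) $\|Y\|^2\le2\|Y\|_\Omega^2$ for every $Y\in\mathcal G_{\nu_1}$.

(ii) For $\nu\ge\nu_2$, every slab contains at most $\kappa_\nu$ samples. Here $\kappa_\nu\lesssim\log N$ always, and $\kappa_\nu\lesssim1$ if $m\le\nu^{1-\varepsilon/2}$.

(iii) For $\nu\le\nu_2$, every box $A$ of volume $V$ satisfies
$$\hat{\mathbb E}\,\mathbf 1_A\lessapprox V+V^{1/D}(\nu/m)^{1-1/D}.$$

*Proof.* For (i), the Chernoff bound shows that every cell receives at least half its expected number of samples.

For (ii), some slab at resolution $\nu$ has at least $\kappa$ samples with probability at most $D\nu(m/\nu)^\kappa/\kappa!$. If $m\le\nu^{1-\varepsilon/2}$, the choice $\kappa=\lceil6/\varepsilon\rceil$ makes this at most $D\nu^{-2}$. Otherwise $m/2<\nu\le m^2$, and $\kappa=\lceil C\log N\rceil$ gives the same bound. Now sum over resolutions.

For (iii), restrict any $l$ coordinates to nonempty sets of $t_1\le\dots\le t_l$ intervals. The number of samples meeting these restrictions is binomial, with mean $M_l=m\prod_{d\le l}(t_d/\nu)$. It exceeds $x\ge6M_l$ with probability at most $2^{-x}$. There are $O(\nu^{Dt})$ choices with $t_l=t$. By a union bound, with the required probability all these counts, at all $\nu\le\nu_2$, are at most
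$$\max(6M_l,\ Ct_l\log N). \tag{4}$$

Take a box containing $e$ samples, and order its sides so that $t_1\le\dots\le t_D$. If $e\le6M_D=6mV$, we are done. Otherwise set $M_0=m$, and let $l\ge1$ be the least index with $e>6M_l$. Then $M_{l-1}\ge e/6$, and (4) gives
$$z:=\frac{e}{C\nu\log N}\le \frac{t_l}{\nu}\le1.$$
If $l=1$, then $V\ge z^D$. If $l\ge2$, then $V\ge (M_{l-1}/m)z^{D-l+1}\ge\frac e{6m}z^{D-1}$. In both cases $V\ge(\nu/m)z^D$. This rearranges to $e/m\le C\log N\cdot V^{1/D}(\nu/m)^{1-1/D}$. ∎

We work on this event in the rest of the proof of Theorem 2.

**Lemma 4.** Let $\nu\le\nu_2$ and $\Delta=m/\nu$. Let $H(x)=\prod_dh_d(x_d)$, where the $h_d\ge1/2$ are densities at resolution $\nu$. Then
$$\hat{\mathbb E}\min(H,\Delta)\lessapprox1,\qquad \hat{\mathbb E}\big[H^{1/D}\mathbf 1_{H>\Delta}\big]\lessapprox\Delta^{1/D-1}.$$

*Proof.* Since $1/2\le h_d\le\nu$, dyadic level sets partition $Q$ into $O(\log^DN)$ boxes. On each box, $H\asymp g$ for some number $g$. The volume of the box is $\lesssim1/g$ because $\int H=1$. By Lemma 3(iii), its sample mass is
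$$\lessapprox g^{-1}+g^{-1/D}\Delta^{1/D-1}.$$
The first claim follows because $\min(g,\Delta)$ is at most both $g$ and $g^{1/D}\Delta^{1-1/D}$. For the second, only boxes with $g\gtrsim\Delta$ matter. Each contributes $\lessapprox g^{1/D-1}+\Delta^{1/D-1}\lesssim\Delta^{1/D-1}$. ∎

### C. Proof of Theorem 2(a)

Fix $X\in\mathcal F_n(B)$. Using Lemma 1 with $s=B$, define $Y_\nu=(E_\nu X)^{[\nu^{-q}]}$. Together with (3), the lemma gives
$$\|Y_\nu\|\le1,\qquad \|X-Y_\nu\|^2\lesssim\nu^{-q},\qquad \operatorname{rank}(Y_\nu)_{(d)}\lesssim\nu^{qw}. \tag{5}$$
Decompose $X$ as
$$X=Y_{\nu_1}+\sum_{\nu_1<\nu\le\nu_2}Z_\nu+\sum_{\nu\ge\nu_2}W_\nu ,$$
where the sums run over resolutions and
$$Z_\nu=Y_\nu-Y_{\nu/2},\qquad W_{\nu_2}=E_{\nu_2}X-Y_{\nu_2},\qquad W_\nu=E_\nu X-E_{\nu/2}X\quad(\nu>\nu_2).$$
The last series is finite on the grid and converges uniformly beyond it.

Each $Z_\nu$ and $W_\nu$ lies in $\mathcal G_\nu$, has $S_{ML}\le2B$, and has squared norm $\lesssim\nu^{-q}$. By Theorem 1, each of them, say $Z$, satisfies
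$$Z^2\le v_\nu H,\qquad v_\nu=C\nu^{-bD}, \tag{6}$$
with its own product of densities $H$. Replacing $h_d$ by $(1+h_d)/2$ and enlarging $C$, we may assume $h_d\ge1/2$. The numbers $v_\nu$ do not depend on $X$.

**Fine resolutions.** For $\nu\ge\nu_2$, Lemma 3(ii) gives $\hat{\mathbb E}h_d\le\kappa_\nu\nu/m$. By (6) and Hölder's inequality,
$$\hat{\mathbb E}|W_\nu|^{2/D}\lesssim\kappa_\nu\nu^\beta/m. \tag{7}$$
The sum of (7) over $\nu_2\le\nu\le N$ is $\lesssim N^\beta\log N/m$.

If $m\le n^{1-\varepsilon}$, the logarithm can be removed. Indeed, $\kappa_\nu\lesssim1$ for $\nu\ge n^{1-\varepsilon/2}$, and the other resolutions contribute $\lesssim n^{\beta(1-\varepsilon/2)}\log n/m$. So the sum is $\lesssim\eta$ in all cases.

**Resolutions above $N$.** Let $F'=\sum_{\nu>N}W_\nu$. On the grid, $F'=0$. Beyond the grid, the Lipschitz bound gives $|W_\nu|\lesssim N/\nu$, and (7) yields
$$\|W_\nu\|_\Omega^2\lesssim(N/\nu)^{2-2/D}\,\kappa_\nu\nu^\beta/m\lesssim(N/\nu)^{2-2/D-\beta}\,\eta .$$
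The last exponent is positive, so $\|F'\|_\Omega^2\lesssim\eta$.

**Intermediate resolutions.** For $\nu_1<\nu\le\nu_2$, put $\Delta=m/\nu$. Let $L_\nu$ be $Z_\nu$ clipped at $\pm\sqrt{v_\nu\Delta}$. By (6), $L_\nu^2\le v_\nu\min(H,\Delta)$, and $Z_\nu=L_\nu$ wherever $H\le\Delta$. Lemma 4 gives
$$\|L_\nu\|_\Omega^2\lessapprox\nu^{-bD},\qquad \hat{\mathbb E}|Z_\nu-L_\nu|^{2/D}\lessapprox\nu^{-b}(\nu/m)^{1-1/D}\le m^{-b}. \tag{8}$$
The final inequality uses $\nu\le m$ and $b\le1-1/D$.

**Conclusion.** Let $F$ be the sum of all $Z_\nu-L_\nu$ and all $W_\nu$ with $\nu\le N$. By subadditivity of $|\cdot|^{2/D}$,
$$X=Y_{\nu_1}+\sum_{\nu_1<\nu\le\nu_2} L_\nu+F+F',\qquad \hat{\mathbb E}|F|^{2/D}\lesssim\eta,\qquad\|F'\|_\Omega^2\lesssim\eta . \tag{9}$$

Let $\pi$ denote clipping to $[-1,1]$, and set $\bar X=\pi(Y_{\nu_1})\in\mathcal G_{\nu_1}$. Since $X=\pi(X)$,
$$|X-\bar X|\le\sum_\nu|L_\nu|+\min(|F|,2)+|F'|.$$
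We have $\min(|F|,2)^2\le4|F|^{2/D}$ and $\nu_1^{-q}\le\nu_1^{-bD}\lessapprox m^{-b}$. Hence (5), (8) and (9) imply
$$\|X-\bar X\|^2+\|X-\bar X\|_\Omega^2\lesssim\eta . \tag{10}$$
Apply (10) to both $X$ and $T$, and apply Lemma 3(i) to $\bar X-\bar T$. The triangle inequality proves part (a). ∎

### D. Proof of Theorem 2(b)

We may assume $\eta\le1$. Let $\eta'$ be the claimed remainder, either $\sqrt\eta$ or $\eta$. We have
$$\mathcal L(X)-\mathcal L(T)=\|X-T\|_\Omega^2-2\hat{\mathbb E}[\xi(X-T)].$$
By part (a), it suffices to prove, uniformly in $X$, that
$$\hat{\mathbb E}[\xi(X-T)]\le\tfrac14\|X-T\|_\Omega^2+C\eta' . \tag{11}$$

We use one standard estimate. Suppose a fixed family of functions has a supremum-norm $1/N$-net of size $e^K$, with $1\le K\lessapprox m$. Condition on $\Omega$. Hoeffding's inequality and a union bound show that, with probability at least $1-N^{-2}$, every member $G$ satisfies
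$$|\hat{\mathbb E}[\xi G]|\lessapprox\|G\|_\Omega\sqrt{K/m}+1/m. \tag{12}$$

By (5), $Y_\nu$ has a Tucker decomposition with orthonormal factors and a core of norm at most one. This decomposition has $O(\nu^\gamma)$ parameters, where
$$\gamma=\max(1+qw,\ Dqw).$$
For $\nu\le\nu_2$, round the parameters to precision $N^{-C}$. This gives a supremum-norm $N^{-2}$-net of all possible $Y_\nu$, with log-cardinality $\lessapprox\nu^\gamma$. Moreover $\gamma/D\le1-b$, because (1) gives
$$\frac{1+qw}D+b=\frac{1+q-q(D-2)w}{D}\le1,\qquad qw+b=\frac q{D-a}\le1 .$$
Therefore
$$\nu_1^\gamma/m\le m^{-b}. \tag{13}$$

Apply (12) to $G=\bar X-T$. Then (10), (13) and Young's inequality give
$$\hat{\mathbb E}[\xi(\bar X-T)]\le\tfrac14\|X-T\|_\Omega^2+C\eta .$$
Also $|\hat{\mathbb E}[\xi(X-\bar X)]|\lesssim\sqrt\eta$ by (10). This proves (11) with $\eta'=\sqrt\eta$.

Now work on the grid, with $D\ge3$ and $p\le2/(2q+1)$. Then $F'=0$ and $qw\le1/2$, so $\gamma\le D/2$. It remains to show that $|\hat{\mathbb E}[\xi(X-\bar X)]|\lesssim\eta$. For $\nu_1<\nu\le\nu_2$, define
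$$\Gamma_\nu=\pi\Big(Y_{\nu_1}+\sum_{\nu'\le\nu}L_{\nu'}\Big)-\pi\Big(Y_{\nu_1}+\sum_{\nu'<\nu}L_{\nu'}\Big).$$
Then $|\Gamma_\nu|\le|L_\nu|$. By (9),
$$\Big|X-\bar X-\sum_\nu\Gamma_\nu\Big|\le\min(|F|,2)\le2|F|^{2/D},$$
so this remainder contributes $\lesssim\eta$. We bound the terms $\Gamma_\nu$ in two ranges.

If $\nu\ge m^{2/D}$, then (8) gives $|\hat{\mathbb E}[\xi\Gamma_\nu]|\le\|L_\nu\|_\Omega\lessapprox m^{-b}$.

Suppose instead that $\nu<m^{2/D}$. The clipping levels do not depend on $X$. Hence $\Gamma_\nu$ is a fixed function of $(Y_{\nu_1},\dots,Y_\nu)$, and it is $O(\log N)$-Lipschitz in the supremum norm. Thus (12) applies with $K\lessapprox\nu^\gamma\le m$, and gives
$$|\hat{\mathbb E}[\xi\Gamma_\nu]|\lessapprox\big(\nu^{\gamma-bD}/m\big)^{1/2}+1/m .$$
The quantity $\nu^{\gamma-bD}/m$ is monotone in $\nu$. At $\nu=\nu_1$ it is $\lessapprox m^{-2b}$, by (13). At $\nu=m^{2/D}$ it is at most $m^{-2b}$, because $\gamma\le D/2$.

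Each of the $O(\log N)$ terms is therefore $\lessapprox m^{-b}$. This proves (11) with $\eta'=\eta$. ∎

### E. Proof of Theorem 3

One spike per sample is cheap in $J$ but expensive in $S$. One rank-one mask through all the samples has the opposite defect. We balance the two by using masks through $t$ samples each.

**Lemma 5.** Given any $m$ points and any $t\ge1$, there is $\chi:Q\to[0,1]$ that equals one at those points and has the following form. It is a sum of $O(1+m/t)$ rank-one functions with values in $[0,1]$, each supported on a set of volume $O((t/n)^D)$. It can be chosen either in $\mathcal G_n$, or Lipschitz with $|\partial_d\chi|\le n/2$.

*Proof.* Order the cells lexicographically, and mark those containing a point. Cut the order into $O(1+m/t)$ intervals, each with at most $\lceil t\rceil$ marked cells. A lexicographic interval is a disjoint union of at most $2D$ product sets.

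Shrink each product set to the product of the coordinate projections of its marked cells. The resulting boxes are disjoint and cover the marked cells. Each has at most $\lceil t\rceil^D$ cells. On the grid, let $\chi$ be the sum of their indicators.

For the Lipschitz version, use the nodes of the lattice with spacing $2/n$. Mark all corners of each cell containing a point, perform the same construction on the nodes, and interpolate multilinearly. Interpolation preserves rank-one structure and values in $[0,1]$, and it gives slopes at most $n/2$. ∎

Let $T$ be the target in Theorem 3, and put $X^\circ=\chi T$. For large $n$, this function lies in $\mathcal M_n$ and fits all the data. Its derivatives are $O(n)$. They vanish almost everywhere outside a set whose volume is at most a constant times that of the support of $\chi$. Hence, with constants depending on $T$,
$$S(X^\circ)\lesssim\Big(1+\frac mt\Big)\Big(\frac tn\Big)^{a},\qquad J(X^\circ)\lesssim\Big(1+\frac mt\Big)\,n^q\Big(\frac tn\Big)^{D}. \tag{14}$$

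In case 1, choose $t=t_*:=n^{1-q/(D-a)}\ge1$. Then
$$(t_*/n)^a=n^q(t_*/n)^D=t_*/n^\beta=n^{-qw}.$$
Both bounds in (14) become
$$O\big(m/n^\beta+n^{-qw}\big). \tag{15}$$
In cases 2 and 4, choose $t=1$. In case 3, choose $t=m$. In every case, $X^\circ$ is feasible for large $n$, and each regularizer with positive weight is $o(1)$ at $X^\circ$.

Since $\mathcal L(X^\circ)=0$, a minimizer satisfies
$$\lambda_1S(\hat X)+\lambda_2J(\hat X)\le\lambda_1S(X^\circ)+\lambda_2J(X^\circ). \tag{16}$$
So at least one regularizer with positive weight is no larger at $\hat X$ than at $X^\circ$. If it is $S$, then $\|\hat X\|\le S_{ML}(\hat X)^{1/p}=o(1)$. If it is $J$, then (3) with $\nu=1$ shows that $\hat X$ is within $o(1)$ of its mean. ∎

### F. Proof of Theorem 4

Let $\rho=c_0n^\beta/m$, where $c_0\in(0,1)$ will be chosen small. The implied constants below do not depend on $c_0$, and $n$ is large in terms of $c_0$.

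**The target.** Let $\delta$ be the largest power of $1/2$ not exceeding $\rho^{1/(D-a)}$, and put $k=\lfloor\delta^{-a}\rfloor$. Then $k\delta\le1$ and $k\delta^D\asymp\rho$.

Let $\nu$ be the least resolution that is at least $\max(\rho^{-1/q},1/\delta)$. Since $q\le D-a$, we have $\nu^{-q}\asymp\rho$. Since $\rho\ge c_0n^{-b}$ and $b<q$, we also have $\nu=o(n)$.

For $r\le k$, let $I_r=[(r-1)\delta,r\delta)$, and define
$$U_r(x)=\prod_{d}\sin(2\pi\nu x_d)\,\mathbf 1_{I_r}(x_d),\qquad T=\sum_{r=1}^kU_r .$$
Here $\pi$ is the usual constant. On the grid, evaluate these functions at the cell centers.

Each $I_r$ consists of whole periods of the sine, so the following facts hold in both models.

- $E_\nu T=0$ and $|\partial_dT|\le2\pi\nu\le n/2$.
- Every unfolding of $T$ has $k$ nonzero singular values, all equal to $s=(\delta/2)^{D/2}$.
- $\|T\|^2=ks^2\asymp\rho$.

Also $S(T)\le ks^p\le1$ and $J(T)\lesssim\nu^qk\delta^D\lesssim1$. Thus $T\in\mathcal F_n(B_0)$ for a constant $B_0$.

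**A cheap interpolant.** Let $m_r$ be the number of samples in $I_r^D$. By Markov's inequality, with probability at least $0.9$,
$$\sum_rm_r\le10\,mk\delta^D\lesssim c_0n^\beta .$$
Let $\chi_r$ be the mask from Lemma 5 for the samples in $I_r^D$, with $t=t_*$. The function $X^\circ=\sum_r\chi_rU_r$ belongs to $\mathcal M_n$ and fits all the data. Summing the estimates (14) and (15) over $r$ gives
$$S(X^\circ)+J(X^\circ)\lesssim c_0+kn^{-qw}\lesssim c_0 .$$
The last step uses $k\lesssim\rho^{-w}\le c_0^{-w}n^{bw}$ and $b<q$.

For small $c_0$, the function $X^\circ$ is feasible for every $B\ge1$. By (16), every minimizer satisfies $S(\hat X)\lesssim c_0$ or $J(\hat X)\lesssim c_0$.

**Case $S(\hat X)\lesssim c_0$.** Since $s^{-p}\asymp k$, some unfolding of $\hat X$ has at most $Cc_0(s/2)^{-p}\le k/2$ singular values above $s/2$. Compress this unfolding to the $k$-dimensional left and right singular spaces of $T$. Compression increases neither the singular values nor the distance to $T$.

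Mirsky's inequality [14] states that $\|A-A'\|_F^2\ge\sum_i(\sigma_i(A)-\sigma_i(A'))^2$. It gives
$$\|\hat X-T\|^2\ge\frac k2\Big(\frac s2\Big)^2=\frac{\|T\|^2}8 .$$

**Case $J(\hat X)\lesssim c_0$.** By $E_\nu T=0$ and (3),
$$\langle T,\hat X\rangle=\langle T,\hat X-E_\nu\hat X\rangle\lesssim\|T\|\sqrt{c_0\nu^{-q}}\lesssim\sqrt{c_0}\,\|T\|^2 .$$
For small $c_0$, this implies $\|\hat X-T\|\ge\|T\|/2$.

In both cases, $\|\hat X-T\|^2\gtrsim\rho=c_0n^\beta/m$. ∎

## References

[1] Z. Cheng, R. Zhang, G. Zhang, Y. Xu, X. Ji and W. Zhou, "Low-rank tensor recovery via variational Schatten-p quasi-norm and Jacobian regularization," arXiv:2506.22134, 2025.

[2] J. Fan, L. Ding, C. Yang, Z. Zhang and M. Udell, "Euclidean-norm-induced Schatten-p quasi-norm regularization for low-rank tensor completion and tensor robust principal component analysis," *Trans. Mach. Learn. Res.*, 2023.

[3] N. Ghadermarzy, Y. Plan and Ö. Yılmaz, "Near-optimal sample complexity for convex tensor completion," arXiv:1711.04965, 2017.

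[4] H. Wang, J. Peng, W. Qin, J. Wang and D. Meng, "Guaranteed tensor recovery fused low-rankness and smoothness," arXiv:2302.02155, 2023.

[5] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar and B. Hassibi, "Simultaneously structured models with application to sparse and low-rank matrices," *IEEE Trans. Inf. Theory*, 2015.

[6] J. Calder, D. Slepčev and M. Thorpe, "Rates of convergence for Laplacian semi-supervised learning with low labeling rates," arXiv:2006.02765, 2020.

[7] P. A. Karakasis and N. D. Sidiropoulos, "Penalizing localized Dirichlet energies in low rank tensor products," arXiv:2601.14173, 2026.

[8] M. Imaizumi and K. Hayashi, "Tensor decomposition with smoothness," *ICML*, 2017.

[9] J. Li and M. K. Ng, "Tensor completion using subspace information," arXiv:2609.24501, 2026.

[10] Y. Luo, X. Zhao, Z. Li, M. K. Ng and D. Meng, "Low-rank tensor function representation for multi-dimensional data recovery," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2024.

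[11] L. De Lathauwer, B. De Moor and J. Vandewalle, "A multilinear singular value decomposition," *SIAM J. Matrix Anal. Appl.*, 2000.

[12] J. Friedman, J. Kahn and E. Szemerédi, "On the second eigenvalue of random regular graphs," *STOC*, 1989.

[13] C. A. McCarthy, "$c_p$," *Israel J. Math.*, 1967.

[14] L. Mirsky, "Symmetric gauge functions and unitarily invariant norms," *Quart. J. Math.*, 1960.

[15] C. J. Stone, "Optimal global rates of convergence for nonparametric regression," *Ann. Statist.*, 1982.
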